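\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\iopt}{i^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\widehat{\mu}}
\newcommand{\ucb}{\overline{\mu}}
\newcommand{\lcb}{\underline{\mu}}
\newcommand{\Test}{\textsc{Test}}

\title{A Short Proof of the Upper Bound for\\ Best Arm Identification with Tests for Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best arm identification (BAI) with tests for feasibility asks for the best of $K$ arms subject to $N$ constraints, when each sample measures either an arm's performance or one of its constraints. Cai and Kandasamy gave an algorithm that errs with probability at most $\delta$ and bounded its expected stopping time. Their proof uses sixteen lemmas and the sample complexity theorem for LUCB. We prove the same theorem, for the same algorithm, from three short lemmas and the sub-Gaussian tail bound. The idea is to count the inaccurate sample means. Their expected number is below $\delta$, each of them spoils at most one epoch, and the remaining epochs obey deterministic budgets even after the algorithm has made a mistake. We recover the original bound for every $\delta\in(0,1)$, with its constants and lower order terms. As $\delta\to0$, the constant in the performance term improves from $292$ to $40$.
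\end{abstract}

\section{INTRODUCTION}

In best arm identification (BAI) with fixed confidence, a learner samples $K$ arms adaptively and must name the one with the largest mean, with error probability at most $\delta$. Often the answer must also meet constraints that are checked by separate experiments: a drug has to be potent, but it also has to pass a toxicity test. \citet{cai} formalized this problem and designed an algorithm for it. Their main theorem says that the algorithm pays, for each suboptimal arm, essentially the cheaper of two prices: that of showing the arm is infeasible, and that of showing it is worse than the optimum.

\emph{The \textbf{key challenge} in proving this theorem is that it bounds an expectation.} It is not enough to follow the algorithm on the event that all confidence intervals are valid. Outside that event, the algorithm may discard the optimal arm or accept an infeasible one, and then keep running. Nor can one just multiply the probability of a mistake by the expected length of a run, because the two are dependent.

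Our remedy is to count the \emph{misses}, the sample sizes at which an empirical mean is far from its true value. Sampling a distribution changes its sample size, so each miss is used up the first time the algorithm samples there. In every other epoch, the algorithm samples only because some interval is still wide, and this can happen only a deterministic number of times.

Our \textbf{main contributions} are as follows.

\emph{1. A short proof.} The number of misses yields correctness, termination, the cost of mistaken runs, and a time horizon for the feasibility subroutine. The performance term takes a few lines and needs no result about LUCB.

\emph{2. A sharper bound.} The argument gives Theorem~\ref{thm:sharp}. The original statement, Theorem~\ref{thm:main}, follows from it by arithmetic.

\subsection{Related Work}

The only earlier proof we know is that of \citet{cai}. It splits the stopping time through several levels of cases and treats each kind of mistake separately. One case is handled by citing the analysis of LUCB \citep{lucb}, which was carried out for a different confidence radius and without feasibility tests. In three others (their $A_3$, $B_3$ and $B_6$), the expectation of a product is bounded by the product of expectations, with no argument for independence. We need neither step. We keep their idea of counting how often a given pair of arms is compared, and our correctness argument is the same standard one as theirs.

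The feasibility subroutine comes from good arm identification \citep{kano}. The three alternatives in our proof of Lemma~\ref{lem:feas} are those of the usual UCB analysis \citep{auer}, in the form used by \citet{kano} and \citet{cai}. We shorten that analysis in two places: Jensen's inequality replaces a separate lemma for long runs, and a union bound replaces an integration by parts against the law of the sample mean.

Our other ingredients also have precedents. Bounding the expected number of deviations of a sample mean goes back to \citet{hsu}. It is routine in regret analysis, as is drawing all samples in advance \citep{ls}. Charging an LUCB round to an arm with a wide interval is due to \citet{lucb}, and \citet{jiang} charge the less sampled of the two arms, as we do. \citet{chenli} turn high probability bounds into expected ones by running many copies of an algorithm, whereas we leave the algorithm unchanged. Constrained BAI without separate tests is studied by \citet{katz} and \citet{hou}.

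\section{PROBLEM SETUP}\label{sec:setup}

We use the model of \citet{cai}. Let $K,N\ge1$. For each arm $i\in[K]$ and each $\ell\in\{0\}\cup[N]$, the learner can draw i.i.d.\ samples from a $1$-sub-Gaussian distribution with unknown mean $\mu_{i,\ell}\in[0,1]$. We call $(i,\ell)$ a \emph{stream}. Stream $(i,0)$ measures performance, and the others measure constraints. The feasible set is
\[
\cF=\{i:\mu_{i,\ell}<\tfrac12\text{ for all }\ell\in[N]\}.
\]
No constraint mean equals $\frac12$. The performance means are distinct, and so are the constraint means of each arm. For the analysis only, we label them so that $\mu_{1,0}>\dots>\mu_{K,0}$ and $\mu_{i,1}>\dots>\mu_{i,N}$. The optimal arm is $\iopt=\min\cF$, with $\iopt=K+1$ if $\cF=\emptyset$. An algorithm is \emph{$\delta$-correct} if it stops and returns $\iopt$ with probability at least $1-\delta$.

Let $\emp_{i,\ell,n}$ be the average of the first $n$ samples of a stream. The only concentration result we use is the sub-Gaussian tail bound \citep[Chapter~5]{ls}: for $y\ge0$ and either sign,
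\begin{equation}\label{eq:tail}
\Prob\big(\pm(\emp_{i,\ell,n}-\mu_{i,\ell})\ge y\big)\le e^{-ny^2/2}.
\end{equation}

\section{COMPLEXITY TERMS AND LOWER BOUND}

We recall the complexity terms of \citet{cai}. For arms $i,j$ and $\ell\in[N]$, put
\[
\Delta_{i,j}=\mu_{i,0}-\mu_{j,0},\qquad
\Gamma_{i,\ell}=(\mu_{i,\ell}-\tfrac12)^{-2}\ge4,\qquad
\gamma_{i,\ell}=\mu_{i,1}-\mu_{i,\ell}.
\]
The feasibility cost is $\theta_i=\Gamma_{i,1}$ for $i\notin\cF$, and $\theta_i=\sum_\ell\Gamma_{i,\ell}$ for $i\in\cF$. The performance cost of an arm $i>\iopt$ is $\phi_i=\Delta_{\iopt,i}^{-2}\ge1$. Also, $\phi_{\iopt}=\phi_j$ for the second best feasible arm $j$, and $\phi_{\iopt}=0$ if there is none. The suboptimal arms are divided according to the cheaper way of ruling them out:
\[
\cW=\{i>\iopt: i\in\cF\text{ or }\theta_i\ge\phi_i\},\qquad
\cI=[K]\setminus(\cW\cup\{\iopt\}).
\]
Thus $\cI$ consists of infeasible arms and contains every $i<\iopt$. Throughout, terms indexed by $\iopt$ are omitted when $\iopt=K+1$. Set
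\[
\cH=\sum_{i\in\cI}\theta_i+\sum_{i\in\cW}\phi_i+\theta_{\iopt}+\phi_{\iopt}.
\]
On Gaussian instances with unit variance, \citet[Theorem~1]{cai} give the lower bound $2\cH\log\frac1{2.4\delta}$ on the expected number of samples of a $\delta$-correct algorithm. We mention it for comparison and do not use it.

\section{ALGORITHM AND UPPER BOUND}

Algorithm~\ref{alg} is that of \citet{cai}. Let
\[
\eps=\frac{\delta}{K(N+1)},\qquad r(n)=\sqrt{\frac2n\log\frac{4n^4}{\eps}}.
\]
The \emph{count} $N_{i,\ell}$ is the number of samples drawn so far from stream $(i,\ell)$, including the initial one, and $\emp_{i,\ell}$ is their average. The confidence bounds are $\ucb_{i,\ell}=\emp_{i,\ell}+r(N_{i,\ell})$ and $\lcb_{i,\ell}=\emp_{i,\ell}-r(N_{i,\ell})$. Write $M_i=\sum_{\ell=1}^N N_{i,\ell}$.

The set $S$ holds the surviving arms, and $P\subseteq S$ holds those that still compete for the best performance. The sets $F$ and $I$ hold the arms declared feasible and infeasible, and $H_i$ holds the constraints of arm $i$ not yet cleared. Ties are broken arbitrarily, and $\max\emptyset=-\infty$. The stopping time $\tau$ is the index of the epoch that returns an answer. Each epoch draws at most four samples.

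\begin{algorithm}[t]
\caption{\citep{cai}}\label{alg}
\begin{algorithmic}[1]
\STATE Sample each stream once. Set $S,P\leftarrow[K]$; $F,I\leftarrow\emptyset$; $H_i\leftarrow[N]$ for all $i$.
\FOR{epoch $t=1,2,\dots$}
  \IF{$S=\emptyset$}
    \STATE Return $K+1$.
  \ELSIF{$P=\{i\}$ for some $i$}
    \STATE If $i\in F$, return $i$. Otherwise call \Test$(i)$.
  \ELSE
    \STATE $a_t\leftarrow\argmax_{i\in P}\emp_{i,0}$ and $b_t\leftarrow\argmax_{i\in P\setminus\{a_t\}}\ucb_{i,0}$.
    \STATE Sample $(a_t,0)$ and $(b_t,0)$. Call \Test$(i)$ for each $i\in\{a_t,b_t\}\setminus F$.
  \ENDIF
  \STATE $S\leftarrow\{i\in S\setminus I:\ucb_{i,0}>\max_{j\in F}\lcb_{j,0}\}$.
  \STATE $P\leftarrow\{i\in S:\ucb_{i,0}>\max_{j\in S}\lcb_{j,0}\}$.
\ENDFOR
\item[] \textbf{Function} \Test$(i)$:
\STATE Choose $\ell\in H_i$ maximizing $\emp_{i,\ell}+\sqrt{2\log(M_i)/N_{i,\ell}}$, and sample $(i,\ell)$.
\STATE If $\lcb_{i,\ell}>\frac12$, add $i$ to $I$. If $\ucb_{i,\ell}<\frac12$, remove $\ell$ from $H_i$. If now $H_i=\emptyset$, add $i$ to $F$.
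\end{algorithmic}
\end{algorithm}

\subsection{Upper bound}

Let $\delta'=\eps^{1/4}$,\footnote{This is the value in the notation table and the proofs of \citet{cai}. Their main text prints $\delta/(K(N+1))^{1/4}$, which would make the leading terms larger.} and let
\[
f(x)=32x\log\Big(\frac{91x}{\delta'}\log\frac{95x}{\delta'}\Big).
\]

\begin{theorem}[Theorem 2 of \citealp{cai}]\label{thm:main}
For every $\delta\in(0,1)$ and every instance as in Section~\ref{sec:setup}, Algorithm~\ref{alg} is $\delta$-correct. If $\iopt\le K$, then
\[
\E[\tau]\le\sum_{i\in\cI}f(\theta_i)
+292\Big(\sum_{i\notin\cI}\phi_i\Big)\log\frac{\sum_{i\notin\cI}\phi_i}{\delta}
+\sum_{\ell=1}^Nf(\Gamma_{\iopt,\ell})+G_1+G_2+G_3,
\]
where $0\log0=0$. If $\iopt=K+1$, then $\E[\tau]\le\sum_{i\in[K]}f(\theta_i)+G_4+G_5$. The lower order terms $G_1,\dots,G_5$ are the original ones, listed in Appendix~\ref{app:terms}.
\end{theorem}

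We prove it in a sharper form. For $x\ge1$, define the \emph{budget}
\[
m(x)=\max\big\{n\in\mathbb N: n\le8x\log(4n^3/\eps)\big\}\ge1 .
\]
Roughly, $m(g^{-2})$ samples suffice to resolve a gap $g$.

\begin{theorem}\label{thm:sharp}
Under the same assumptions, Algorithm~\ref{alg} is $\delta$-correct and
\begin{equation}\label{eq:sharp}
\E[\tau]\le2+\sum_{i\in\cI}\big(m(\theta_i)+h_i\big)
+\sum_{j\in\cW}\big(m(\phi_j)+m(4\phi_j)\big)
+\sum_{\ell=1}^Nm(\Gamma_{\iopt,\ell})+\delta C .
\end{equation}
Here, with $L_i=N+\sum_{\ell=1}^Nm(\Gamma_{i,\ell})$,
\begin{align*}
C&=\sum_{i<j}m(4\Delta_{i,j}^{-2})+\sum_{j\in\cW}\sum_{\ell=1}^Nm(\Gamma_{j,\ell}),\\
h_i&=\frac{16}{\gamma_{i,2}^2}\log\Big(1+\frac{32}{\gamma_{i,2}^2}\Big)
+\sum_{\ell=2}^N\Big(\frac{32}{\gamma_{i,2}^2}+\frac{8\log L_i}{\gamma_{i,\ell}^2}+\eps\,m(\Gamma_{i,\ell})\Big),
\end{align*}
and $h_i=0$ if $N=1$.
\end{theorem}

The term $\delta C$ pays for mistaken runs, and $h_i$ pays for finding the most violated constraint of arm $i$. We show in \eqref{eq:mf} that $m\le f$. As $\delta\to0$ we have $f(x)\sim8x\log(1/\delta)$, so $h_i=O(\log\log(1/\delta))$ and $\delta C\to0$. This gives the following.

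\begin{corollary}
$\displaystyle\limsup_{\delta\to0}\frac{\E[\tau]}{\log(1/\delta)}
\le8\sum_{i\in\cI}\theta_i+8\theta_{\iopt}+40\sum_{j\in\cW}\phi_j\le40\,\cH$.
\end{corollary}

\paragraph{Proof sketch of Theorem~\ref{thm:sharp}:}
Setting aside the epochs spoiled by a miss costs less than $\delta$ in expectation. In the remaining epochs, each constraint and each pair of arms has a deterministic budget. These budgets cover the tests of $\iopt$ and its comparisons with arms of $\cW$. A UCB estimate covers the tests of arms in $\cI$. At most $C$ epochs are left on any run. If there is no miss, each of them has $b_t\in\cW$ with an upper confidence bound above $\mu_{\iopt,0}$, which happens at most $m(\phi_j)$ times for $b_t=j$. The full proof is in Appendix~\ref{app:proof}, and Appendix~\ref{app:constants} deduces Theorem~\ref{thm:main}.

\section{CONCLUSION}

Counting misses reduces most of the analysis of Algorithm~\ref{alg} to deterministic bookkeeping. The reduction relies on two features: the confidence radius depends only on a stream's own count, and each epoch samples the streams whose intervals leave a question unresolved. It does not address the question, raised by \citet{cai}, of how much of the exploration cost $h_i$ is unavoidable.

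\appendix
\section*{Appendix}

\section{Lower order terms in Theorem~\ref{thm:main}}\label{app:terms}

These terms are needed only in Appendix~\ref{app:constants}. With $T_i=N\max_\ell\lfloor f(\Gamma_{i,\ell})+2\rfloor$, they are
\begin{align*}
G_1&=16+8\sum_{\ell=1}^N\Gamma_{\iopt,\ell},\qquad
G_2=\sum_{i\in\cI}g_i,\qquad G_4=\sum_{i\in[K]}g_i,\qquad
G_5=4\delta\sum_{i\in[K]}\sum_{j\ne i}q_{i,j},\\
G_3&=\delta\Big(4\sum_{i\in\cI}\sum_{j\ne i}q_{i,j}
+\sum_{i\in\cW}\sum_{\ell=1}^N\big(f(\Gamma_{i,\ell})+8\Gamma_{i,\ell}\big)
+2\sum_{i\notin\cI}\ \sum_{j\notin\cI,\,j\ne i}q_{i,j}\Big),\\
q_{i,j}&=\frac{128}{\Delta_{i,j}^2}\log\Big(\frac{368}{\Delta_{i,j}^2\delta'}\log\frac{384}{\Delta_{i,j}^2\delta'}\Big)+\eps,\\
g_i&=8\Gamma_{i,1}+\frac{8N\sum_{\ell=1}^N\Gamma_{i,\ell}}{(K(N+1))^{1/8}}
+\frac{32N-22+16\log(32/\gamma_{i,2}^2)}{\gamma_{i,2}^2}\\
&\qquad+\sum_{\ell=2}^N\Big(\frac{8\log T_i}{\gamma_{i,\ell}^2}+\eps\big(f(\Gamma_{i,\ell})+8\Gamma_{i,\ell}\big)\Big).
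\end{align*}
The term containing $\gamma_{i,2}$ is absent if $N=1$.

\section{Proof of upper bound (Theorem~\ref{thm:sharp})}\label{app:proof}

\paragraph{Proof organization:}
Lemma~\ref{lem:budget} gives the budgets that hold on every run. Lemma~\ref{lem:correct} describes the runs without misses and proves correctness. We then count the epochs, using Lemma~\ref{lem:feas} for infeasible arms, and prove that lemma last.

\subsection{Misses and budgets}

Draw an infinite sequence of samples for each stream in advance, and let the algorithm read them in order. Put
\[
\rho(n)=\sqrt{\frac2n\log\frac{4n^2}{\eps}},\qquad
w(n)=\sqrt{\frac8n\log\frac{4n^3}{\eps}}.
\]
A triple $(i,\ell,n)$ is a \emph{miss} if $|\emp_{i,\ell,n}-\mu_{i,\ell}|\ge\rho(n)$. By \eqref{eq:tail}, the expected number of misses in one stream is at most $\sum_{n\ge1}\eps/(2n^2)<\eps$. Hence the total number $V$ of misses satisfies
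\begin{equation}\label{eq:V}
\Prob(V>0)\le\E[V]<\delta .
\end{equation}
We have $\rho\le r$ and $(r+\rho)^2\le2(r^2+\rho^2)=w^2$. So whenever $(i,\ell,N_{i,\ell})$ is not a miss,
\begin{equation}\label{eq:acc}
\mu_{i,\ell}-w(N_{i,\ell})<\lcb_{i,\ell}<\mu_{i,\ell}<\ucb_{i,\ell}<\mu_{i,\ell}+w(N_{i,\ell}).
\end{equation}
By the definition of $m$, if $w(n)\ge g$ for some $g\in(0,1]$, then $n\le m(g^{-2})$.

An epoch is \emph{spoiled} if it samples a stream $(i,\ell)$ for which $(i,\ell,N_{i,\ell})$ is a miss at the start of the epoch. Every other epoch that draws a sample is \emph{regular}. Sampling a stream raises its count, so
\begin{equation}\label{eq:spoil}
\text{at most $V$ epochs are spoiled.}
\end{equation}
From now on, counts and confidence bounds are read at the start of the epoch under discussion. Epoch $t$ \emph{compares} $i$ and $j$ if $\{a_t,b_t\}=\{i,j\}$.

\begin{lemma}\label{lem:budget}
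On every run, a constraint $(i,\ell)$ is sampled in at most $m(\Gamma_{i,\ell})$ regular epochs, and two arms $i,j$ are compared in at most $m(4\Delta_{i,j}^{-2})$ regular epochs.
\end{lemma}

\begin{proof}
Suppose a regular epoch samples constraint $(i,\ell)$. If $N_{i,\ell}>1$, then its interval contains $\frac12$, since otherwise its previous test would have removed $\ell$ from $H_i$ or $i$ from $S$. By \eqref{eq:acc}, $w(N_{i,\ell})\ge|\mu_{i,\ell}-\frac12|$. Thus $N_{i,\ell}\le m(\Gamma_{i,\ell})$, which also holds if $N_{i,\ell}=1$. Each such epoch raises $N_{i,\ell}$, and the first claim follows.

Suppose a regular epoch $t$ compares $i$ and $j$. If $t>1$, their performance intervals overlap, because both arms are in $P$. By \eqref{eq:acc}, $w(N_{i,0})+w(N_{j,0})\ge|\Delta_{i,j}|$. Thus $\min(N_{i,0},N_{j,0})\le m(4\Delta_{i,j}^{-2})$, which also holds if $t=1$. Each such epoch raises this minimum.
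\end{proof}

\subsection{Proof of correctness}

\begin{lemma}\label{lem:correct}
Suppose $V=0$. Throughout the run, $F\subseteq\cF$, and $\iopt\in S$ if $\iopt\le K$. If an epoch starts with $P=\{j\}$, then $j\le\iopt$. The algorithm stops and returns $\iopt$.
\end{lemma}

\begin{proof}
Now \eqref{eq:acc} always holds, so $F\subseteq\cF$ and $I\cap\cF=\emptyset$. Let $\iopt\le K$. For $j\in F$ we have $\ucb_{\iopt,0}>\mu_{\iopt,0}\ge\mu_{j,0}>\lcb_{j,0}$, so $\iopt$ stays in $S$. An arm of $S$ with the largest lower bound always belongs to $P$. Hence $P=\{j\}$ with $j\ne\iopt$ gives $\mu_{\iopt,0}<\ucb_{\iopt,0}\le\lcb_{j,0}<\mu_{j,0}$, that is, $j<\iopt$. If $\iopt=K+1$, then $j<\iopt$ trivially.

The run is finite by \eqref{eq:spoil} and Lemma~\ref{lem:budget}. A returned arm $j\in[K]$ is feasible and satisfies $j\le\iopt$, so it is $\iopt$. The answer $K+1$ requires $S=\emptyset$, which forces $\iopt=K+1$.
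\end{proof}

Together with \eqref{eq:V}, this shows that Algorithm~\ref{alg} is $\delta$-correct.

\subsection{Upper bound on the sample complexity}

Let $R_i$ be the number of regular epochs that call \Test$(i)$.

\begin{lemma}\label{lem:feas}
If $i\notin\cF$, then $\E[R_i]\le m(\theta_i)+h_i$.
\end{lemma}

\begin{proof}[Proof of \eqref{eq:sharp}]
By Lemma~\ref{lem:budget}, at most
\[
\sum_{i\in\cI}R_i+\sum_{\ell=1}^Nm(\Gamma_{\iopt,\ell})+\sum_{j\in\cW}m(4\phi_j)
\]
regular epochs call \Test{} on an arm of $\cI\cup\{\iopt\}$ or compare $\iopt$ with an arm of $\cW$. Call the other regular epochs \emph{leftover}. A leftover epoch compares two arms or calls \Test{} on an arm of $\cW$. By Lemma~\ref{lem:budget} again, there are at most $C$ of them on every run.

Suppose now that $V=0$ and that epoch $t$ is leftover. We apply Lemma~\ref{lem:correct}. The set $P$ is not a singleton, because its element would lie in $\cI\cup\{\iopt\}$ and be tested. Neither $a_t$ nor $b_t$ lies in $\cI$, because such an arm is outside $F$ and would be tested. Since $\iopt$ is not compared with an arm of $\cW$, both $a_t$ and $b_t$ lie in $\cW$. In particular, $\iopt\le K$ and $\iopt\in S$.

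Write $j=b_t$. Then $\ucb_{\iopt,0}\le\ucb_{j,0}$, by the choice of $b_t$ if $\iopt\in P$, and by the definition of $P$ otherwise. So \eqref{eq:acc} gives
\[
\mu_{\iopt,0}<\ucb_{\iopt,0}\le\ucb_{j,0}<\mu_{j,0}+w(N_{j,0}).
\]
Hence $N_{j,0}\le m(\phi_j)$, and the epoch raises $N_{j,0}$. Thus there are at most $\sum_{j\in\cW}m(\phi_j)$ leftover epochs when $V=0$.

Adding the spoiled epochs and the final one, we obtain on every run
\[
\tau\le1+V+\sum_{i\in\cI}R_i+\sum_{\ell=1}^Nm(\Gamma_{\iopt,\ell})
+\sum_{j\in\cW}\big(m(\phi_j)+m(4\phi_j)\big)+C\,\mathbf 1[V>0].
\]
Take expectations, and use \eqref{eq:V} and Lemma~\ref{lem:feas}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:feas} \emph{(Bound on feasibility)}}

\begin{proof}
We drop the index $i$ from means and gaps. By Lemma~\ref{lem:budget}, constraint $1$ contributes at most $m(\theta_i)$ to $R_i$. This settles $N=1$, so let $N\ge2$. Since $\mu_1>\frac12$, constraint $1$ can leave $H_i$ only if its stream has a miss, which has probability at most $\eps$. By the deterministic budgets of Lemma~\ref{lem:budget}, the calls made after it leaves contribute at most $\eps\sum_{\ell\ge2}m(\Gamma_\ell)$ to $\E[R_i]$.

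In each remaining call, some $\ell\ge2$ is chosen although $1\in H_i$. Write $n=N_{i,\ell}$, $k=N_{i,1}$ and $s=M_i$ at that call, so that
\[
\emp_{\ell,n}+\sqrt{2\log(s)/n}\ \ge\ \emp_{1,k}+\sqrt{2\log(s)/k}.
\]
Different calls have different values of $s$ and different pairs $(\ell,n)$. By \eqref{eq:spoil} and Lemma~\ref{lem:budget}, \Test$(i)$ is called at most $\sum_\ell m(\Gamma_\ell)+V$ times in all, so $2\le s\le L_i+V-1$.

Let $\eta=\gamma_2/4$. Since $\mu_\ell+\eta+\gamma_\ell/2\le\mu_1-\eta$, each such call falls under at least one of three cases.

\smallskip
\emph{Case 1: $\sqrt{2\log(s)/n}\ge\gamma_\ell/2$.} Then $n\le8\gamma_\ell^{-2}\log(L_i+V-1)$. By Jensen's inequality and $\E[V]<1$, the expected number of these calls is at most $8\gamma_\ell^{-2}\log L_i$ for each $\ell$.

\smallskip
\emph{Case 2: $\emp_{\ell,n}\ge\mu_\ell+\eta$.} By \eqref{eq:tail}, the expected number of these calls is at most $\sum_{n\ge1}e^{-n\eta^2/2}\le2/\eta^2$ for each $\ell$.

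\smallskip
\emph{Case 3: $\emp_{1,k}+\sqrt{2\log(s)/k}\le\mu_1-\eta$.} By \eqref{eq:tail}, the expected number of these calls, over all $\ell$ together, is at most
\[
\sum_{k\ge1}e^{-k\eta^2/2}\sum_{s\ge2}\frac{e^{-\eta\sqrt{2k\log s}}}{s}
\le\sum_{k\ge1}\frac{e^{-k\eta^2/2}}{k\eta^2}
=\frac1{\eta^2}\log\frac1{1-e^{-\eta^2/2}}
\le\frac1{\eta^2}\log\Big(1+\frac2{\eta^2}\Big).
\]
For the first step, the summand decreases in $s$, so the inner sum is at most the integral over $[1,\infty)$. The substitution $s=e^{u^2/2}$ turns this integral into $\int_0^\infty ue^{-\eta\sqrt k\,u}\,du=1/(k\eta^2)$.

\smallskip
These contributions add up to $m(\theta_i)+h_i$.
\end{proof}

\section{Recovering the original constants (Theorem~\ref{thm:main})}\label{app:constants}

It remains to check that the right side of \eqref{eq:sharp} is at most the bound in Theorem~\ref{thm:main}. No probability is involved.

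\paragraph{The budget.}
By definition, $m=m(x)$ satisfies $m\le8x\log\frac1\eps+24x\log(4^{1/3}m)$. From $\log y\le y-1$ we get $24x\log m\le24x\log(120x/e)+m/5$. Since $4^{1/3}\cdot120/e<71$, this yields
\begin{equation}\label{eq:mlin}
m(x)\le10x\log\tfrac1\eps+30x\log(71x).
\end{equation}
In particular $m\le40xu$, where $u=\log(95x/\delta')>1$. Substituting this into the defining inequality gives
\begin{equation}\label{eq:mf}
m(x)\le8x\log\tfrac1\eps+24x\log(91xu)=f(x)-8x\log(91xu)\le f(x)-32x .
\end{equation}

\paragraph{Feasibility and lower order terms.}
By \eqref{eq:mf}, each of the terms $m(\theta_i)$ and $m(\Gamma_{\iopt,\ell})$ in \eqref{eq:sharp} is at least $128$ below its counterpart in Theorem~\ref{thm:main}. Next, $h_i\le g_i$, because $m\le f$, $L_i\le T_i$, and $16\log(1+32/\gamma^2)\le16\log(32/\gamma^2)+\frac12$ for $0<\gamma\le1$. Finally,
\[
q_{i,j}\ge f(4\Delta_{i,j}^{-2})\ge\max\big\{m(4\Delta_{i,j}^{-2}),\ 980\,\Delta_{i,j}^{-2}\big\},
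\]
as $128\log(364\log380)>980$.

If $\iopt=K+1$, then $\cI=[K]$ and $\cW=\emptyset$. So $\delta C\le G_5$, and the spare $128K$ covers the constant $2$ in \eqref{eq:sharp}. This proves the second bound of Theorem~\ref{thm:main}.

Now let $\iopt\le K$ and $\Phi=\sum_{j\in\cW}\phi_j$. Every unordered pair $\{i,j\}$ contributes at least $4\delta q_{i,j}$ to $G_3$. Therefore
\[
G_3\ge\delta C+3\delta\sum_{j\in\cW}q_{\iopt,j}\ge\delta C+2940\,\delta\Phi .
\]
Since $\Phi\le\sum_{i\notin\cI}\phi_i$, and these two sums are either both $0$ or both at least $1$, it suffices to show
\begin{equation}\label{eq:goal}
2+\sum_{j\in\cW}\big(m(\phi_j)+m(4\phi_j)\big)
\le292\,\Phi\log\frac\Phi\delta+2940\,\delta\Phi+128(|\cI|+N).
\end{equation}

\paragraph{The performance term.}
Inequality \eqref{eq:goal} is clear if $\cW=\emptyset$. Otherwise $\Phi\ge|\cW|\ge1$. By the AM--GM inequality, $\log y\le y/e$, and $K\le\Phi+|\cI|+1$,
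\[
\Phi\log\big(K(N+1)\big)\le2\Phi\log\Phi+2\Phi\log\frac{K+N+1}{2\Phi}
\le2\Phi\log\Phi+\frac{\Phi+|\cI|+N+2}{e}.
\]
Using \eqref{eq:mlin}, with $30\log71+120\log284<806$ and $50/e<19$, we get
\begin{align*}
\sum_{j\in\cW}\big(m(\phi_j)+m(4\phi_j)\big)
&\le\Phi\big(50\log\tfrac1\eps+150\log\Phi+806\big)\\
&\le\Phi\big(50\log\tfrac1\delta+250\log\Phi+825\big)+19(|\cI|+N+2).
\end{align*}
Now $\log(12\delta)\le12\delta-1$ gives $825<242(1+\log12)\le242\log\frac1\delta+2904\,\delta$. Also $2+19(|\cI|+N+2)\le128(|\cI|+N)$, because $N\ge1$. This proves \eqref{eq:goal}, and with it Theorem~\ref{thm:main}. \qed

\end{document}
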